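\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\widetilde{\mathcal{G}}}

\title{\bf Exact Convergence Rates and a Universal Residual Law\\ for Infinitely Deep o1Neuro Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The o1Neuro network is built by boosting indicator neurons with a learning rate $\gamma$, and its depth controls which sets a neuron can indicate. We ask how fast it converges once depth is no longer a constraint, and establish three properties. (1) Exact rate: For $\gamma<1/2$ and every square-integrable regression function, the error after $M$ output neurons is the distortion-rate function of an explicit Gaussian sequence at rate $\gamma M$, up to constant factors in its value and argument. In particular, convergence is geometric if and only if the regression function attains both its maximum and its minimum with positive probability. (2) Critical learning rate: This criterion fails for every $\gamma>1/2$. (3) Universal residual law: Whenever the regression function has a continuous distribution, the rescaled residual approaches Student's $t$ distribution with two degrees of freedom as $M\to\infty$ and then $\gamma\to0$. The same analysis gives the constant in the exponent of the rate. For example, a uniformly distributed regression function has error of order $4^{-M}$ at $\gamma=1$, but $\exp\{-(1+o(1))\sqrt{24\gamma M}\}$ in this limit.
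\end{abstract}

\section{Introduction}

Approximation theory for neural networks mostly describes what a network can represent. It says much less about the network that a given training procedure returns. The o1Neuro model of \citet{chi} is a multi-layer architecture for which the second question is tractable. Each neuron is an indicator with at most two inputs, and the $M$ output neurons are fitted in turn by least squares boosting with learning rate $\gamma\in(0,1]$. \citet{chi} shows that a sufficiently deep o1Neuro converges to the regression function $m(\X)=\E(Y\mid\X)$, and leaves open both the rate and the effect of $\gamma$.

Depth plays an unusual role in this model. An output neuron is the indicator of a set at every depth, and further layers only enlarge the family of available sets. In the limit every measurable set is available, so dimension and smoothness no longer matter. A bounded $m$ can then be represented with mean squared error $O(4^{-M})$, using one neuron per binary digit. Does training realize this gain? More generally, how fast does an infinitely deep o1Neuro converge, and what does its residual look like?

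This work determines the rate for every regression function and every $\gamma<1/2$. We cut the quantile levels of $m(\X)$ into bands of equal width on the log-odds scale, and let $c_j$ measure the spread of $m(\X)$ in the $j$th band. The error behaves as if $\gamma M$ units of information were optimally divided among independent Gaussian sources with variances $c_j^2$ (Theorem~\ref{thm:rate}). Two special cases are as follows.
\begin{itemize}
\item The error decays geometrically if and only if $m(\X)$ is bounded and has an atom at each end of its range.
\item The error is $\exp\{-\Theta(\sqrt{\gamma M})\}$ for \emph{every} $m(\X)$ with a H\"older continuous distribution function and a finite moment of some order above two.
\end{itemize}
For a bounded target of the second kind, training thus needs on the order of $\log^2(1/\varepsilon)$ neurons to reach error $\varepsilon$, although $O(\log(1/\varepsilon))$ suffice for representation.

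The value $1/2$ is sharp. For each $\gamma>1/2$ we give a bounded target with a H\"older continuous distribution function whose error is exactly proportional to $(1+2\gamma)^{-2M}$ (Theorem~\ref{thm:critical}). At small learning rates, on the other hand, the residual forgets the shape of the target and approaches a rescaled Student $t_2$ law (Theorem~\ref{thm:student}).

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} defines the infinitely deep model and relates it to finite networks at the population and sample levels. Section~\ref{sec:theory} states the results, and the Supplementary Material proves them.

\subsection{Related Work}\label{sec:related}

We know of no earlier two-sided rate for this procedure that holds target by target, and of no earlier limit law for its residual. The closest results come from two areas.

\subsubsection{Rates for Greedy Algorithms and Boosting}

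Least squares boosting \citep{friedman} is the pure greedy algorithm \citep{devore} with shrinkage. For a general dictionary and a target of finite variation norm, the $L_2$ error at $\gamma=1$ is $O(M^{-0.182\ldots})$ \citep{silnichenko}. \citet{klusowski} show that this exponent is sharp over dictionaries. They also note that shrinkage improves the guaranteed exponent, to about $0.305$ as $\gamma\to0$. These results concern the worst dictionary and the worst target. We fix the dictionary and treat every target, and find that shrinkage can destroy geometric convergence.

On a finite sample, boosting converges geometrically at a rate set by an angle of the dictionary \citep{lu}. Vanishing learning rate limits for randomized trees are constructed by \citet{dombry}. The tendency of small greedy steps to equalize correlations with the residual is familiar from least angle regression \citep{efron}. Our Lemma~\ref{lem:saturation} proves such an equalization for a continuum of splits, uniformly in time at a fixed learning rate.

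\subsubsection{Quantization and Optimal Splits}

At $\gamma=1$, our recursion is multistage quantization \citep{juang} of the scalar $m(\X)$, with an optimal two-level quantizer at each stage. Related schemes that always split at zero are used to compress networks \citep{pouransari}. The function $\cD$ below is the classical reverse water-filling formula \citep[Section~10.3]{cover}, although our problem involves neither Gaussian variables nor block coding. The quantile form of the two-means criterion goes back to \citet{hartigan}. The special relation between quantiles and tail means of the $t_2$ law is also known \citep{koenker,jones}. What is new here is that training drives the residual to this law.

\subsection{Notation}

Logarithms are natural and $\log_+x=\max\{\log x,0\}$. We write $|A|$ for the length of an interval or the size of a finite set. Positive constants $c$ and $C$ may change between occurrences, and $a\asymp b$ means $C^{-1}b\le a\le Cb$. The vector $\X$ has an arbitrary distribution on $[0,1]^p$. The variable $m(\X)$ is square-integrable and nonconstant, with distribution function $F$.

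\section{Infinitely Deep o1Neuro: Population and Sample Models}\label{sec:model}

\subsection{Population Model}

Let $\cG_L$ be the class of output neurons at depth $L$. A first-layer neuron indicates a half-space that involves at most two coordinates. A higher neuron thresholds at most two neurons of the layer below, so it can copy, negate, intersect or unite them. If layer $l$ has at least $2^{L-l}M$ neurons, the population o1Neuro of \citet{chi} is given by $\widetilde m_0=0$ and
\begin{equation}\label{eq:model}
\widetilde m_{h+1}(\X)=\widetilde m_h(\X)+\gamma\,\E\{Y-\widetilde m_h(\X)\mid f_{h+1}(\X)\},
\end{equation}
where $f_{h+1}\in\cG_L$ maximizes the second moment of the conditional expectation. An \emph{infinitely deep o1Neuro} follows \eqref{eq:model} with the maximum taken over all Borel indicators. Maximizers exist by Lemma~\ref{lem:split}, and our results hold however ties are broken.

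The centered residual is $\xi_h=m(\X)-\widetilde m_h(\X)-(1-\gamma)^h\E Y$. With $\sigma_h^2=\E\xi_h^2$,
\[
\E\{m(\X)-\widetilde m_M(\X)\}^2=\sigma_M^2+(1-\gamma)^{2M}(\E Y)^2 .
\]
The last term is explicit, so we study $\sigma_M^2$ and call it the error. For an event $B\in\sigma(\X)$ with $0<\PP(B)<1$, let $\psi_B$ be its indicator standardized to mean zero and variance one. At infinite depth, \eqref{eq:model} becomes
\begin{equation}\label{eq:recursion}
\begin{gathered}
\lambda_h=\max_B\E(\xi_h\psi_B)=\E(\xi_h\psi_{B_h}),\qquad \xi_{h+1}=\xi_h-\gamma\lambda_h\psi_{B_h},\\
\sigma_{h+1}^2=\sigma_h^2-\gamma(2-\gamma)\lambda_h^2 .
\end{gathered}
\end{equation}
Hence $\lambda_h\to0$. Also $\lambda_{h+1}\ge(1-\gamma)\lambda_h$, so all $\lambda_h$ are positive when $\gamma<1$. The next result justifies the name of the model.

\begin{proposition}\label{prop:limit}
For each $L$, let $(\xi_h^{(L)})_{h\ge0}$ be the centered residuals of a population o1Neuro of depth $L$. Every sequence of depths tending to infinity has a subsequence along which $\xi_h^{(L)}\to\xi_h$ in $L_2$ for all $h$, where $(\xi_h)$ are the centered residuals of an infinitely deep o1Neuro.
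\end{proposition}

\subsection{Sample-Level Model}\label{sec:sample}

On a sample, the limit is reached at a finite depth. Suppose the $n$ inputs have distinct first coordinates. Two layers can isolate any observation, and $\lceil\log_2n\rceil$ more can form any union of observations. These constructions use only the weights and biases allowed in the sample model of \citet{chi}. Theorem~2 of that paper shows that its optimization, run with zero tolerance and enough idle neurons, eventually makes each output neuron a maximizer of the sample criterion. For $L\ge2+\lceil\log_2n\rceil$, the fully optimized network therefore follows \eqref{eq:recursion} under the empirical distribution. Here $F$ is the empirical distribution function of the responses, and $\sigma_M^2$ is the centered training error.

\section{Theory of Infinitely Deep o1Neuro}\label{sec:theory}

\subsection{The Rate for Every Regression Function}

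For $j\in\mathbb Z$ and $x\ge0$, define
\begin{align*}
c_j&=\int_{\mathbb R}\sqrt{F(y)\{1-F(y)\}}\;\one\Big\{e^{2j}\le\frac{F(y)}{1-F(y)}<e^{2j+2}\Big\}\,dy,\\
\cD(x)&=\inf\Big\{\sum_{j}c_j^2e^{-2x_j}:\ x_j\ge0,\ \sum_jx_j\le x\Big\}.
\end{align*}
Thus $\cD$ is the distortion-rate function of independent Gaussian variables with variances $c_j^2$.

\begin{theorem}\label{thm:rate}
For every $\bar\gamma\in(0,1/2)$ there is a constant $C$, depending only on $\bar\gamma$, such that every infinitely deep o1Neuro with $\gamma\le\bar\gamma$ satisfies
\[
C^{-1}\,\cD(C\gamma M)\le\sigma_M^2\le C\,\cD(\gamma M/C)\qquad\text{for all }M\ge1 .
\]
\end{theorem}

The constant does not depend on $m$, on $p$, or on the distribution of $\X$. In this range, the learning rate affects the error only through $\gamma M$, up to constants. By Proposition~\ref{prop:limit}, the same bounds hold for the lower and upper limits of the depth-$L$ error as $L\to\infty$.

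\begin{corollary}\label{cor:cases}
Let $\gamma\le\bar\gamma<1/2$.
\begin{enumerate}
\item[(i)] The error $\sigma_M^2$ decays geometrically if and only if $m(\X)$ is bounded and equals each of its essential infimum and essential supremum with positive probability. Otherwise $M^{-1}\log\sigma_M^2\to0$.
\item[(ii)] Suppose $F$ is H\"older continuous and $\E|m(\X)|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$. Then $\log(1/\sigma_M^2)\asymp\sqrt{\gamma M}$ for large $\gamma M$, with constants depending on $F$ and $\bar\gamma$.
\item[(iii)] In the setting of Section~\ref{sec:sample}, $\sigma_M^2\le C\sigma_0^2\exp(-c\gamma M/\log n)$, with constants depending only on $\bar\gamma$.
\end{enumerate}
\end{corollary}

The mechanism can be described informally. An optimal threshold lies midway between the means of the two groups that it creates, and the update moves the groups toward each other by $\gamma$ times the distance between these means. If $\gamma<1/2$, no point can overtake the mean of the opposite group. Optimality then confines all reordering of the residual to a bounded range of log-odds. Spread can neither be created in a nearly flat band nor be removed entirely from a band that is being fitted (Lemma~\ref{lem:rigid}). Each time $\lambda_h$ falls by a large constant factor, the algorithm must therefore revisit every band with $c_j$ above the current level.

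\subsection{The Critical Learning Rate}

\begin{theorem}\label{thm:critical}
Let $\gamma\in(1/2,1]$ and let $\X$ be uniform on $[0,1]^p$. There is a bounded $m$ with mean zero and H\"older continuous $F$ such that every infinitely deep o1Neuro satisfies
\[
\sigma_M^2=(1+2\gamma)^{-2M}\sigma_0^2\qquad\text{for all }M\ge0 .
\]
\end{theorem}

Hence Theorem~\ref{thm:rate} and parts (i) and (ii) of Corollary~\ref{cor:cases} fail at every $\gamma>1/2$, even if the constants may depend on the target. The distribution of $m(\X)$ is a Markov measure on a Cantor set, and it reproduces itself up to scale at each step.

\subsection{The Universal Residual Law}

For small $\gamma$ we can describe the distribution of the residual itself. The following condition on the two tails is needed only for the constant in the rate.

\begin{condition}\label{cond:tails}
The variable $m(\X)$ has a density $\pi$ that is continuous and positive on an open interval and zero elsewhere. For some $\alpha_-,\alpha_+>-1/2$, as $u\downarrow0$,
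\[
\pi(F^{-1}(u))=u^{1-\alpha_-+o(1)},\qquad \pi(F^{-1}(1-u))=u^{1-\alpha_++o(1)} .
\]
We then set $\kappa=(1+2\alpha_-)^{-1}+(1+2\alpha_+)^{-1}$.
\end{condition}

\begin{theorem}\label{thm:student}
There are absolute constants $\gamma_0>0$ and $C_0$ such that, for $\gamma\le\gamma_0$, we have $\delta:=C_0\sqrt{\gamma\log(1/\gamma)}\le1/25$ and every infinitely deep o1Neuro has the following properties.
\begin{enumerate}
\item[(i)] If $F$ is continuous and $T$ has Student's $t$ distribution with two degrees of freedom, then
\[
\limsup_{M\to\infty}\ \sup_{x\in\mathbb R}\big|\PP(\xi_M/\lambda_M\le x)-\PP(T/\sqrt2\le x)\big|\le5\sqrt\delta .
\]
\item[(ii)] Under Condition~\ref{cond:tails}, every limit point as $M\to\infty$ of
\[
\frac{\log(1/\sigma_M^2)}{\sqrt{8\gamma(2-\gamma)M/\kappa}}
\]
lies in $[1,(1-\delta)^{-1}]$.
\end{enumerate}
\end{theorem}

The limit law has infinite variance even when the target is bounded. It appears because, under the $t_2$ law, every threshold gives an equally good split.

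\begin{example}
If $m(\X)$ is uniform, then $\alpha_\pm=1$ and the denominator in (ii) is $\sqrt{12\gamma(2-\gamma)M}$. At $\gamma=1$, in contrast, the split at the median leaves a uniform residual with half the range, so $\sigma_M^2=4^{-M}\sigma_0^2$.

The simulations of \citet{chi} use $\sum_{j=1}^{10}2X_j$ and $\sum_{j=1}^{10}2X_{2j-1}X_{2j}$, with independent inputs uniform on $[-1/2,1/2]$. Their densities vanish to orders $9$ and $19$ at the ends of the range, so $\alpha_\pm=1/10$ and $\alpha_\pm=1/20$. The denominators are $\sqrt{4.8\,\gamma(2-\gamma)M}$ and $\sqrt{4.4\,\gamma(2-\gamma)M}$. At infinite depth and small $\gamma$, the XOR model thus asymptotically needs only about $12/11$ times as many neurons as the linear model.
\end{example}

\begin{remark}
We do not settle the case $\gamma=1/2$, and we have no formula for general targets when $\gamma>1/2$. The population results take $L\to\infty$ before $M\to\infty$. All results concern approximation or training error, not generalization.
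\end{remark}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\bf\Large Supplementary Material}\end{center}

\noindent Section~\ref{app:setup} introduces coordinates and states four lemmas. Section~\ref{app:main} derives the main results from them, and Section~\ref{app:lemmas} proves the lemmas.

\section{Quantile Coordinates}\label{app:setup}

For $s\in\mathbb R$, put $u(s)=(1+\tanh s)/2$ and $\varphi(s)=\sqrt{u(s)\{1-u(s)\}}=1/(2\cosh s)$. Then
\begin{equation}\label{eq:coords}
u=\varphi e^{s},\quad 1-u=\varphi e^{-s},\quad \frac{du}{ds}=2\varphi^2,\quad \frac{d\varphi}{du}=-\sinh s,\quad \frac{\varphi(s)}{\varphi(r)}\le e^{|s-r|} .
\end{equation}
Inner products and rearrangements of functions of $s$ refer to the probability measure $du$. The standardized indicator of $(r,\infty)$ is
\[
\psi_r(s)=e^{r}\one\{s>r\}-e^{-r}\one\{s\le r\},\qquad\text{and}\qquad\langle\psi_r,\psi_s\rangle=e^{-|s-r|}.
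\]
Let $Q_h(s)=\inf\{x:\PP(\xi_h\le x)\ge u(s)\}$, which is nondecreasing and left-continuous. Its Stieltjes measure gives mass $Q_h(s_2)-Q_h(s_1)$ to $[s_1,s_2)$. Intervals are of this half-open form unless stated otherwise. Define
\[
\nu_h(dr)=\varphi(r)\,dQ_h(r),\qquad Z_h(s)=\langle Q_h,\psi_s\rangle=\frac1{\varphi(s)}\int_s^\infty Q_h\,du .
\]
A change of variables gives $c_j=\nu_0([j,j+1))$. Since $Q_h$ has mean zero, $Q_h=\int\psi_r\,\nu_h(dr)$, and Hoeffding's covariance identity reads
\begin{equation}\label{eq:kernel}
Z_h(s)=\int e^{-|s-r|}\,\nu_h(dr),\qquad\langle Q_h,Q_k\rangle=\int Z_h\,d\nu_k,\qquad\sigma_h^2=\int Z_h\,d\nu_h .
\end{equation}

\begin{lemma}[Optimal splits]\label{lem:split}
Suppose $\sigma_h>0$. Then $Z_h$ is continuous, vanishes at $\pm\infty$, and has maximum $\lambda_h$. For a maximizer $r$, put $t=\lambda_h\sinh r$ and $\Delta=2\lambda_h\cosh r$. Then
\begin{equation}\label{eq:tangent}
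Q_h(s)\ge t+\frac\Delta2\tanh\frac{s-r}2\quad(s>r),\qquad Q_h(s)\le t+\frac\Delta2\tanh\frac{s-r}2\quad(s\le r).
\end{equation}
Up to null sets, the maximizing events in \eqref{eq:recursion} are the events $\{\xi_h>t\}$ obtained in this way. Moreover, every bounded interval $I$ satisfies
\begin{equation}\label{eq:mass}
\Big|\int_IZ_h(s)\,ds-2\nu_h(I)\Big|\le2\lambda_h,\qquad\text{and hence}\qquad\nu_h(I)\le(1+|I|/2)\lambda_h .
\end{equation}
\end{lemma}

Let $r_h$ be the maximizer that corresponds to $B_h$. Then $Q_{h+1}$ is the nondecreasing rearrangement of $Q_h-\gamma\lambda_h\psi_{r_h}$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\gamma<1/2$, $w=2\operatorname{artanh}(2\gamma)$, $\ell>w$, and
\[
\beta=\tfrac12e^{-\ell-w}\{\tanh(\ell/2)-2\gamma\}>0 .
\]
For every interval $I$ of length $\ell$, either the measures $\nu_{h+1}$ and $\nu_h$ coincide on $I$, or
\[
\operatorname{dist}(r_h,I)\le w,\qquad\min\{\nu_h(I),\nu_{h+1}(I)\}\ge\beta\lambda_h,\qquad|\nu_{h+1}(I)-\nu_h(I)|\le4e^{2\ell}\gamma\lambda_h .
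\]
\end{lemma}

For $\lambda>0$, let $\tau(\lambda)=\min\{h\ge0:\lambda_h<\lambda\}$. By Lemma~\ref{lem:rigid} and induction, for $|I|=\ell$ and all $h\le\tau(\lambda)$,
\begin{equation}\label{eq:persist}
\nu_0(I)<\beta\lambda\ \Longrightarrow\ \nu_h=\nu_0\text{ on }I,\qquad\qquad\nu_0(I)\ge\beta\lambda\ \Longrightarrow\ \nu_h(I)\ge\beta\lambda .
\end{equation}
In the next two lemmas, $\gamma_0$ is a sufficiently small absolute constant, and $C$ and $C_0$ are absolute.

\begin{lemma}[Small steps]\label{lem:small}
If $\gamma\le\gamma_0$, then for all $h$ and $s$,
\[
0\le Z_{h+1}(s)-\big\{Z_h(s)-\gamma\lambda_he^{-|s-r_h|}\big\}\le C\gamma^2\lambda_he^{-|s-r_h|}.
\]
Consequently $(\lambda_h)$ is nonincreasing, and $\sum_{h\ge k}\gamma\lambda_he^{-|s-r_h|}\le2\lambda_k$ for all $k$ and $s$.
\end{lemma}

\begin{lemma}[Equalization]\label{lem:saturation}
Let $\gamma\le\gamma_0$, $\ell=\sqrt\gamma$, and $R=\ell\lceil\ell^{-1}\log(1/\gamma)\rceil$. Divide $J=[s_0-R,s_0+R)$ into cells of length $\ell$. If $\nu_0(I)\ge\ell\lambda_M$ for every cell $I$, then
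\[
Z_M(s_0)\ge(1-\delta)\lambda_M,\qquad\text{where }\delta=C_0\sqrt{\gamma\log(1/\gamma)}.
\]
\end{lemma}

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:limit}}

The classes $\cG_L$ increase with $L$. Their union consists of the indicators of an algebra that generates the Borel sets. Every event in $\sigma(\X)$ is therefore a limit in probability of events available at finite depth.

By a diagonal argument, it suffices to pass from $h$ to $h+1$. Suppose $\xi_h^{(L)}\to\xi_h$ in $L_2$. If $\xi_h=0$, all later residuals tend to zero because their norms are nonincreasing. Otherwise let $B_L$ be the event chosen at depth $L$, complemented if necessary so that its correlation with $\xi_h^{(L)}$ is positive. The approximation property gives $\E(\xi_h\psi_{B_L})\to\lambda_h$.

Write $\PP(B_L^c)=u(s_L)$. Since $\E(\xi_h\psi_{B_L})\le Z_h(s_L)$, Lemma~\ref{lem:split} shows that a subsequence of $(s_L)$ converges to a maximizer $r$ of $Z_h$. Let $B=\{\xi_h>t\}$ be the corresponding event. Then $\PP(B_L)\to\PP(B)$ and
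\[
\E\{(\xi_h-t)(\one_B-\one_{B_L})\}\to0 .
\]
The integrand is nonnegative, and equals $\xi_h-t>0$ on $B\setminus B_L$. Hence $\PP(B\setminus B_L)\to0$, and so $\psi_{B_L}\to\psi_B$ in $L_2$. Thus $\xi^{(L)}_{h+1}\to\xi_h-\gamma\lambda_h\psi_B$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Constants in this proof depend only on $\bar\gamma$. Fix an integer $\ell>2\operatorname{artanh}(2\bar\gamma)$, and take $w$ and $\beta$ from Lemma~\ref{lem:rigid} at $\bar\gamma$. That lemma and \eqref{eq:persist} hold with these values for every $\gamma\le\bar\gamma$. Put $I_i=[i\ell,(i+1)\ell)$, $K=(2+\ell)/\beta>2$, and
\[
\cA(\lambda)=\{i:\nu_0(I_i)\ge\beta\lambda\},\qquad N(\lambda)=\sum_j\log_+\frac{c_j}{\lambda},\qquad V(\lambda)=\sum_j\min\{c_j,\lambda\}^2 .
\]
We will use that $\nu_0(I_i)$ lies between $\max_{j\in I_i}c_j$ and $\ell\max_{j\in I_i}c_j$.

\medskip\noindent\emph{Step 1: the error at time $\tau(\lambda)$.} By \eqref{eq:kernel}, $\sigma_h^2=\iint e^{-|s-r|}\,\nu_h(ds)\nu_h(dr)$. Keeping only diagonal blocks gives a lower bound. Using $2ab\le a^2+b^2$ and summing a geometric series gives an upper bound. Together,
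\[
e^{-\ell}\sum_i\nu_h(I_i)^2\le\sigma_h^2\le5\sum_i\nu_h(I_i)^2 .
\]
In particular $\sum_jc_j^2\asymp\sigma_0^2$, so $\cA(\lambda)$ and $N(\lambda)$ are finite. At $h=\tau(\lambda)$, \eqref{eq:mass} and \eqref{eq:persist} give $\nu_h(I_i)\asymp\min\{\nu_0(I_i),\lambda\}$. Therefore
\begin{equation}\label{eq:errorlevel}
\sigma_{\tau(\lambda)}^2\asymp V(\lambda).
\end{equation}

\medskip\noindent\emph{Step 2: the time between two levels.} Let $h_1=\tau(\lambda)$ and $h_2=\tau(\lambda/K)$. We claim that
\begin{equation}\label{eq:epoch}
C^{-1}|\cA(\lambda)|\le\gamma(h_2-h_1)\le C|\cA(\lambda/K)| .
\end{equation}
For $i\in\cA(\lambda)$, we have $\nu_{h_1}(I_i)\ge\beta\lambda$ by \eqref{eq:persist} and $\nu_{h_2}(I_i)\le\beta\lambda/2$ by \eqref{eq:mass}. Since $w<\ell$, one step changes at most three blocks. Hence $h_2-h_1\ge|\cA(\lambda)|/3$, which proves the lower bound when $\gamma>\gamma_0$. When $\gamma\le\gamma_0$, Lemma~\ref{lem:small} gives $\lambda_h<\lambda$ for $h\ge h_1$. The last bound in Lemma~\ref{lem:rigid} then yields $12e^{2\ell}\gamma\lambda(h_2-h_1)\ge|\cA(\lambda)|\beta\lambda/2$, as required.

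For the upper bound, note that $\lambda_h\ge\lambda/K$ for $h<h_2$. By \eqref{eq:persist}, $\nu_{h_1}$ and $\nu_{h_2}$ coincide on every $I_i$ with $i\notin\cA(\lambda/K)$. Thus \eqref{eq:recursion}, \eqref{eq:kernel} and \eqref{eq:mass} give
\begin{align*}
\gamma(h_2-h_1)\frac{\lambda^2}{K^2}\le\sigma_{h_1}^2-\sigma_{h_2}^2&=\int(Z_{h_1}+Z_{h_2})\,d\nu_{h_1}-\int(Z_{h_1}+Z_{h_2})\,d\nu_{h_2}\\
&\le2\lambda\sum_{i\in\cA(\lambda/K)}\nu_{h_1}(I_i)\le(2+\ell)\lambda^2|\cA(\lambda/K)| .
\end{align*}

\medskip\noindent\emph{Step 3: summation and inversion.} Sum \eqref{eq:epoch} over the levels $K\lambda,K^2\lambda,\dots$, noting that $\tau$ vanishes at large arguments. Block $i$ belongs to at least $\log_+\{\nu_0(I_i)/(K\beta\lambda)\}/\log K$ of the sets $\cA(K^k\lambda)$ with $k\ge1$. It belongs to at most $\log_+\{K\nu_0(I_i)/(\beta\lambda)\}/\log K$ of those with $k\ge0$. Hence, for some $C_1\ge1$,
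\begin{equation}\label{eq:time}
C_1^{-1}N(C_1\lambda)\le\gamma\tau(\lambda)\le C_1N(\lambda/C_1).
\end{equation}
The function $x\mapsto c_j^2e^{-2x}+2\lambda^2x$ on $[0,\infty)$ is minimized at $\log_+(c_j/\lambda)$. Summing over $j$ shows that $\cD(N(\lambda))=V(\lambda)$. Also $V(C_1\lambda)\le C_1^2V(\lambda)$, and $N$ is continuous with range $[0,\infty)$.

Choose $\lambda$ with $C_1N(\lambda/C_1)=\gamma M$. Then $\tau(\lambda)\le M$ by \eqref{eq:time}, and \eqref{eq:errorlevel} gives
\[
\sigma_M^2\le\sigma^2_{\tau(\lambda)}\le CV(\lambda/C_1)=C\cD(\gamma M/C_1).
\]
If instead $N(C_1\lambda)=C_1\gamma M$, then $\tau(\lambda)\ge M$ and $\sigma_M^2\ge C^{-1}V(C_1\lambda)=C^{-1}\cD(C_1\gamma M)$. \qed

\subsection{Proof of Corollary~\ref{cor:cases}}

Let $S\subset\mathbb Z$ be finite and nonempty. Any allocation of $x$ gives at most $x/|S|$ to some $j\in S$, and one admissible allocation divides $x$ equally over $S$. Hence
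\begin{equation}\label{eq:Dbounds}
e^{-2x/|S|}\min_{j\in S}c_j^2\le\cD(x)\le e^{-2x/|S|}\sum_{j\in S}c_j^2+\sum_{j\notin S}c_j^2 .
\end{equation}
(i) If finitely many $c_j$ are nonzero, $\cD$ decays geometrically. Otherwise, taking $|S|$ arbitrarily large shows that $x^{-1}\log\cD(x)\to0$. The first case occurs exactly when $Q_0$ is constant near each of $\pm\infty$, which is the stated condition.

(ii) H\"older continuity bounds $Q_0(j+1)-Q_0(j)$ below by a multiple of a power of $u(j+1)-u(j)$. Markov's inequality gives $|Q_0(s)|\le Ce^{2|s|/(2+\varepsilon)}$. Thus $ce^{-C|j|}\le c_j\le Ce^{-c|j|}$. Apply \eqref{eq:Dbounds} with $S=\{j:|j|\le\sqrt x\}$.

(iii) Here $\nu_0$ is supported where $1/n\le u\le1-1/n$, so at most $2+\log n$ of the $c_j$ are nonzero. Apply \eqref{eq:Dbounds} and $\sum_jc_j^2\asymp\sigma_0^2$. \qed

\subsection{Proof of Theorem~\ref{thm:critical}}

Put $\theta=1/(1+2\gamma)$, $\rho=(1-\gamma)(1+2\gamma)$, and $g=\theta/(1-\theta)=1/(2\gamma)$. As $\gamma\in(1/2,1]$, we have $\rho\in[0,1)$ and $g\in[1/2,1)$. Let $(\zeta_k)_{k\ge0}$ be the Markov chain on $\{-1,1\}$ with $\zeta_0$ uniform that keeps its sign with probability $(1+\rho)/2$. Set
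\[
\xi=\sum_{k\ge0}\theta^k\zeta_k .
\]
Let $m$ be the quantile function of $\xi$, applied to the first coordinate. Then $\xi_0=m(\X)$ is distributed as $\xi$.

Two sign sequences that first differ at index $k$ give values at least $2(1-g)\theta^k$ apart. An interval shorter than this therefore has probability at most $\{(1+\rho)/2\}^k$. So $F$ is H\"older continuous.

We have $1-g\le\zeta_0\xi\le1+g$ and $\E(\xi\mid\zeta_0)=\zeta_0/(1-\theta\rho)=2g\zeta_0$. In particular $\E(\xi\one\{\xi>0\})=g$. An event $B$ of probability $v\le1/2$ therefore satisfies
\[
\E(\xi\one_B)\le\min\big\{(1+g)v,\ g-(1-g)(\tfrac12-v)\big\}.
\]
The right side equals $2g\sqrt{v(1-v)}$ at $v=0$ and $v=1/2$. Its only breakpoint is $v_0=(3g-1)/(4g)\in(0,1/2)$, where
\[
\frac{(1+g)^2v_0^2}{v_0(1-v_0)}=(1+g)(3g-1)=4g^2-(1-g)^2<4g^2 .
\]
By concavity of $\sqrt{v(1-v)}$, we get $\E(\xi\psi_B)<2g$ for $0<v<1/2$. Symmetry of $\xi$ gives the same bound for $v>1/2$.

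The unique optimal event is thus $\{\xi>0\}=\{\zeta_0=1\}$, with value $2g=1/\gamma$. The next residual is $\xi-\zeta_0$, which is distributed as $\theta\xi$ by stationarity. By induction, $\xi_M$ is distributed as $\theta^M\xi$. \qed

\subsection{Proof of Theorem~\ref{thm:student}}

Take $\ell$, $R$ and $\delta$ from Lemma~\ref{lem:saturation}, and decrease $\gamma_0$ so that $\delta\le1/25$.

(i) Since $F$ is continuous, $Q_0$ is strictly increasing. Hence $\nu_0(I)$ is bounded away from zero over intervals of length $\ell$ in any bounded set. As $\lambda_M\to0$, Lemma~\ref{lem:saturation} gives $1-\delta\le Z_M/\lambda_M\le1$ on any given bounded set for all large $M$.

Let $\eta=5\sqrt\delta\le1$. Compare $Q_M(s)$ with its average over $[s-\eta,s)$. By \eqref{eq:coords},
\begin{align*}
\frac{Q_M(s)}{\lambda_M}\ge\frac{(1-\delta)\varphi(s-\eta)-\varphi(s)}{u(s)-u(s-\eta)}
&\ge\sinh(s-\eta)-\frac{e^2\delta}{\eta}\cosh(s-\eta)\ge\sinh(s-2\eta),
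\end{align*}
where the last step uses $\eta^2\ge e^3\delta$. Averaging over $[s,s+\eta)$ gives $Q_M(s)/\lambda_M\le\sinh(s+2\eta)$ in the same way. Since $du/ds\le1/2$, it follows that
\[
|\PP(\xi_M/\lambda_M\le\sinh s)-u(s)|\le\eta
\]
on any given bounded set, for large $M$. Monotonicity of distribution functions controls the tails. Finally, $\PP(T/\sqrt2\le x)=\frac12+x/(2\sqrt{1+x^2})$, which equals $u(s)$ at $x=\sinh s$.

(ii) Under Condition~\ref{cond:tails}, $\nu_0$ has the continuous positive density
\[
\frac{2\varphi(s)^3}{\pi(F^{-1}(u(s)))}=\exp\{-(1+2\alpha_\pm+o(1))|s|\}\qquad(s\to\pm\infty).
\]
Fix $\varepsilon\in(0,1)$. Put $\Lambda=\log(1/\lambda_M)$ and $A=[-\Lambda/(1+2\alpha_-),\,\Lambda/(1+2\alpha_+))$, so $|A|=\kappa\Lambda$. Let $A^-=(1-\varepsilon)A$ and $A^+=(1+\varepsilon)A$.

For large $M$, the density of $\nu_0$ exceeds $\lambda_M$ within distance $R$ of $A^-$. Lemma~\ref{lem:saturation} gives $Z_M\ge(1-\delta)\lambda_M$ on $A^-$. By \eqref{eq:kernel} and \eqref{eq:mass},
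\[
\sigma_M^2\ge(1-\delta)\lambda_M\,\nu_M(A^-)\ge(1-\delta)\lambda_M^2\{(1-\delta)|A^-|/2-1\}.
\]
Outside $A^+$, the total mass of $\nu_0$ is $o(\lambda_M)$. Lemma~\ref{lem:small} gives $M\le\tau(\lambda_M)$. Tiling the complement of $A^+$ by intervals of length $\ell$ and applying \eqref{eq:persist}, we find that $\nu_M=\nu_0$ there. Hence
\[
\sigma_M^2\le\lambda_M\,\nu_M(\mathbb R)\le\lambda_M^2\{|A^+|/2+1+o(1)\}.
\]
As $\varepsilon$ is arbitrary, all limit points of $\sigma_M^2/(\lambda_M^2\Lambda)$ lie in $[(1-\delta)^2\kappa/2,\ \kappa/2]$.

Let $y_M=\log(1/\sigma_M^2)$. The last statement implies $y_M=(2+o(1))\Lambda$ and $\lambda_M/\sigma_M\to0$. By \eqref{eq:recursion},
\[
y_{M+1}^2-y_M^2=(1+o(1))\,4\gamma(2-\gamma)\frac{\lambda_M^2\Lambda}{\sigma_M^2}.
\]
The limit points of this increment lie between $8\gamma(2-\gamma)/\kappa$ and $(1-\delta)^{-2}$ times that value. Summing over $M$ completes the proof. \qed

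\section{Proofs of Technical Lemmas}\label{app:lemmas}

In the first three proofs we drop the index $h$, and mark quantities at step $h+1$ by a superscript $+$.

\subsection{Proof of Lemma~\ref{lem:split}}

Continuity of $Z$ is clear. Its decay follows from the Cauchy--Schwarz inequality on each tail, because $Q$ is square-integrable with mean zero. Let $r$ maximize $Z$, and write $\lambda=Z(r)>0$ for now. For $s\ne r$, monotonicity of $Q$ gives
\[
\{u(s)-u(r)\}Q(s)\ge\int_r^sQ\,du=\varphi(r)Z(r)-\varphi(s)Z(s)\ge\lambda\{\varphi(r)-\varphi(s)\}.
\]
Divide by $u(s)-u(r)$ and use
\[
\frac{\varphi(r)-\varphi(s)}{u(s)-u(r)}=\frac{\cosh s-\cosh r}{\sinh(s-r)}=\sinh r+\cosh r\,\tanh\frac{s-r}2 .
\]
This proves \eqref{eq:tangent} for $s\neq r$, and left-continuity gives the case $s=r$.

Every event with $\PP(B^c)=u(s)$ satisfies $\E(\xi\one_B)\le\int_s^\infty Q\,du$, that is, $\E(\xi\psi_B)\le Z(s)$. By \eqref{eq:tangent}, the event $\{\xi>t\}$ has probability exactly $1-u(r)$. Up to null sets it is therefore the only event of that probability attaining the bound. This identifies $\lambda$ with $\lambda_h$ and describes all maximizing events.

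For $I=[s_1,s_2)$ and any $x$, direct integration gives
\[
\Big|\int_Ie^{-|s-x|}\,ds-2\cdot\one\{x\in I\}\Big|\le e^{-|x-s_1|}+e^{-|x-s_2|}.
\]
Integrating against $\nu(dx)$ and using $Z(s_1)+Z(s_2)\le2\lambda$ proves \eqref{eq:mass}. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

Let $\widetilde Q=Q-\gamma\lambda\psi_r$, and note that $\Delta=\lambda(e^r+e^{-r})=\lambda/\varphi(r)$. Rearrangement preserves pointwise order, so both $\widetilde Q$ and $Q^+$ lie between $Q-\gamma\lambda e^r$ and $Q+\gamma\lambda e^{-r}$. In particular
\begin{equation}\label{eq:close}
|Q^+-Q|\le\gamma\Delta,\qquad|Q^+-\widetilde Q|\le\gamma\Delta .
\end{equation}
For $s>r$, we have $\widetilde Q\le\max\{\widetilde Q(s),\,t+\gamma\lambda e^{-r}\}$ on $(-\infty,s]$. For $s\le r$, we have $\widetilde Q\ge\min\{\widetilde Q(s),\,t-\gamma\lambda e^{r}\}$ on $[s,\infty)$. By the definition of quantiles, and by left-continuity in the second case,
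\begin{equation}\label{eq:sandwich}
\begin{aligned}
Q(s)&\le Q^+(s)+\gamma\lambda e^{r}\le\max\{Q(s),\,t+\gamma\Delta\}&&(s>r),\\
\min\{Q(s),\,t-\gamma\Delta\}&\le Q^+(s)-\gamma\lambda e^{-r}\le Q(s)&&(s\le r).
\end{aligned}
\end{equation}
Together with \eqref{eq:tangent}, this gives
\begin{equation}\label{eq:zone}
|s-r|\ge w\ \Longrightarrow\ |Q(s)-t|\ge\gamma\Delta\ \Longrightarrow\ Q^+(s)=\widetilde Q(s).
\end{equation}

Let $I=[s_1,s_2)$. Suppose that $r<s_1$ and $Q(s_1)\ge t+\gamma\Delta$, or that $s_2\le r$ and $Q(s_2)\le t-\gamma\Delta$. Then $Q^+-Q$ is constant on $[s_1,s_2]$, so $\nu^+=\nu$ on $I$.

Otherwise $\operatorname{dist}(r,I)\le w$ by \eqref{eq:zone}. There are three cases, and in each of them \eqref{eq:sandwich} bounds both $Q(s_2)-Q(s_1)$ and $Q^+(s_2)-Q^+(s_1)$ from below.
\begin{itemize}
\item If $r<s_1$ and $Q(s_1)<t+\gamma\Delta$, both are at least $Q(s_2)-t-\gamma\Delta$.
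\item If $s_2\le r$ and $Q(s_2)>t-\gamma\Delta$, both are at least $t-Q(s_1)-\gamma\Delta$.
\item If $s_1\le r<s_2$, both are at least $Q(s_2)-Q(s_1)-\gamma\Delta$.
\end{itemize}
By \eqref{eq:tangent}, each bound is at least $(\Delta/2)\{\tanh(\ell/2)-2\gamma\}$. The third case uses subadditivity of $\tanh$ on $[0,\infty)$. Since $\varphi\ge e^{-\ell-w}\varphi(r)$ on $I$, both $\nu(I)$ and $\nu^+(I)$ are at least $\beta\lambda$.

Finally, $\varphi$ is unimodal, so its variation on $I$ is at most $2\sup_I\varphi$. Integration by parts and \eqref{eq:close} give
\[
|\nu^+(I)-\nu(I)|\le4\gamma\Delta\sup_I\varphi\le4e^{2\ell}\gamma\lambda.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:small}}

The quantity to be bounded equals $\varphi(s)^{-1}\int_s^\infty(Q^+-\widetilde Q)\,du$. It is nonnegative because $Q^+$ is the nondecreasing rearrangement of $\widetilde Q$. By \eqref{eq:zone}, the integrand vanishes outside $(r-w,r+w)$, and its total integral is zero. So the quantity vanishes for $|s-r|\ge w$. For $|s-r|<w$, \eqref{eq:coords} and \eqref{eq:close} bound it by
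\[
\frac{e^w}{\varphi(r)}\cdot\gamma\Delta\cdot4we^{2w}\varphi(r)^2\le4we^{4w}\,\gamma\lambda e^{-|s-r|}.
\]
Since $w=O(\gamma)$, this proves the first assertion. For small $\gamma_0$ it gives $Z^+(s)\le Z(s)-\frac12\gamma\lambda e^{-|s-r|}$. Both consequences follow, the second by summation and $Z_h\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:saturation}}

Put $\mu=\lambda_M$ and $k=\tau(5\mu)\le M$. By Lemma~\ref{lem:small}, $\mu\le\lambda_h<5\mu$ for $k\le h\le M$. For these $h$, define
\[
U_h(s)=Q_k(s)-\sum_{i=k}^{h-1}\gamma\lambda_i\psi_{r_i}(s)-\mu\sinh s,\qquad H_h(s)=\int_s^\infty U_h\,du .
\]
By \eqref{eq:coords}, $\int_s^\infty\sinh\,du=\varphi(s)$. Summing the first assertion of Lemma~\ref{lem:small}, and bounding the accumulated error by its last assertion, gives
\begin{equation}\label{eq:H}
(Z_h-\mu-C\gamma\mu)\varphi\le H_h\le(Z_h-\mu)\varphi .
\end{equation}

Let $P_h$ be the projection of $U_h$ onto the nondecreasing functions in $L_2(J,du)$, and let $D_h=\|U_h-P_h\|_J$. Let $\widehat H_h$ be the least concave majorant of $H_h$ on the closure of $J$, where concavity refers to the variable $u$. We use the standard description of isotonic regression \citep{barlow,groeneboom}: $\widehat H_h$ equals $H_h$ at the endpoints of $J$, and $P_h=-d\widehat H_h/du$ almost everywhere. Since $\psi_s$ differs from $\one_{(s,\infty)}/\varphi(s)$ by a constant, it implies
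\begin{equation}\label{eq:isotonic}
\langle U_h-P_h,\psi_s\rangle_J=\frac{H_h(s)-\widehat H_h(s)}{\varphi(s)}\qquad(s\in J).
\end{equation}
We show that $D_h$ starts small and stays small.

\medskip\noindent\emph{Step 1: the initial distance.} For $\ell=\sqrt\gamma$, the constant of Lemma~\ref{lem:rigid} satisfies $\beta/\ell\to1/4$ as $\gamma\to0$. We may therefore assume $\ell>w$, $\beta\ge\ell/5$ and $e^\ell\le2$. By \eqref{eq:persist}, each cell $I=[s_1,s_2)$ has $\nu_k(I)\ge\min\{\nu_0(I),5\beta\mu\}\ge\ell\mu$. Hence
\[
Q_k(s_2)-Q_k(s_1)\ge2\ell\mu\inf_I\cosh\ge\mu(\sinh s_2-\sinh s_1),
\]
that is, $U_k(s_2)\ge U_k(s_1)$. On each cell define
\[
P(s)=\min\{U_k(s_1)+Q_k(s)-Q_k(s_1),\ U_k(s_2)\}.
\]
This function is nondecreasing on $J$, and $|P(s)-U_k(s)|\le\mu(\sinh s_2-\sinh s_1)\le\mu\ell/\varphi(s)$. As $du=2\varphi^2ds$, we obtain $D_k^2\le2\gamma\mu^2|J|$.

\medskip\noindent\emph{Step 2: growth of the distance.} If $r_h\notin J$, then $\psi_{r_h}$ is constant on $J$ and $D_{h+1}=D_h$. Suppose $r_h\in J$. Since $\lambda_h\ge\mu$, the function $(\lambda_h-\mu)\varphi$ is concave in $u$. It majorizes $H_h$ by \eqref{eq:H}, and so it majorizes $\widehat H_h$. Using $Z_h(r_h)=\lambda_h$ in \eqref{eq:H} and \eqref{eq:isotonic}, we get
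\[
\langle U_h-P_h,\psi_{r_h}\rangle_J\ge-C\gamma\mu .
\]
Therefore
\[
D_{h+1}^2\le\|U_h-P_h-\gamma\lambda_h\psi_{r_h}\|_J^2\le D_h^2+C\gamma^2\lambda_h\mu .
\]
Now integrate the last assertion of Lemma~\ref{lem:small} over $s\in J$. Since $\int_Je^{-|s-r|}ds\ge1/2$ for $r\in J$, this gives $\sum_{h\ge k,\,r_h\in J}\gamma\lambda_h\le20\mu|J|$. Consequently
\[
D_M^2\le C\gamma\mu^2|J|\le C\mu^2\gamma\log(1/\gamma).
\]

\medskip\noindent\emph{Step 3: conclusion.} By \eqref{eq:H} and $Z_M\ge0$, we have $H_M\ge-2\mu\varphi$. The function $-2\mu\varphi(s)\cosh(s-s_0)/\cosh R$ is affine in $u$ by \eqref{eq:coords}, and equals $-2\mu\varphi$ at the endpoints of $J$. The concave function $\widehat H_M$ therefore lies above it, and
\[
\frac{\widehat H_M(s_0)}{\varphi(s_0)}\ge-\frac{2\mu}{\cosh R}\ge-4\gamma\mu .
\]
Finally, \eqref{eq:H}, \eqref{eq:isotonic} and the Cauchy--Schwarz inequality give
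\[
Z_M(s_0)\ge\mu+\frac{H_M(s_0)}{\varphi(s_0)}\ge\mu-4\gamma\mu-D_M\ge\big\{1-C_0\sqrt{\gamma\log(1/\gamma)}\big\}\mu .\tag*{\qed}
\]

\end{document}
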